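\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\TD}{T}
\DeclareMathOperator{\PFA}{PFA}
\DeclareMathOperator{\DFA}{DFA}
\DeclareMathOperator{\WA}{WA}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{Dimensions of probabilistic and weighted automata on words of a fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $\PFA(q)$ for the class of binary languages accepted with a cutpoint by $q$-state probabilistic automata, and put $B_n=\{0,1\}^n$. We determine, up to absolute constants, both the testing dimension and the VC dimension of $\PFA(q)\cap B_n$ for all $n$ and all large $q$. For $n\ge 2\log q$ they are
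\[
\Theta(q^2)\qquad\text{and}\qquad\Theta\bigl(q^2\log(2+n-2\log q)\bigr).
\]
In particular, \emph{every} set of at most $(q-2)^2/16$ words of a common length is shattered, however long the words are.

This rests on an interpolation theorem whose state bound does not involve the length. Arbitrary real values on $k$ words having $\ell$ different lengths are computed by a weighted automaton with at most $4\sqrt{k\ell}$ states. For $\ell=1$ this is optimal within a factor $4+o(1)$ on every set of binary words.

We also obtain two leading constants. A generic complex function on $B_n$ requires $(1+o(1))2^{n/2}$ weighted states, and the VC dimension of $q$-state deterministic automata on $B_n$ is asymptotic to $\min(2^n,q\log q)$.
\end{abstract}

\section{Introduction}

Ishigami and Tani \cite{IT} showed that binary automata with $q$ states have VC dimension $(1+o(1))q\log q$ when deterministic and $\Theta(q^2)$ when nondeterministic. Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite{KH} asked what happens when all words have the same length $n$. By folding a construction of Gruber and Holzer \cite{GH}, they obtained a quadratic lower bound for NFAs within $B_n$, and they cut out every subset of $B_n$ with fewer than $2\cdot2^{n/2}$ states. They also raised the question of how the VC dimension and Romanik's testing dimension \cite{Rom} vary with $n$.

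For NFAs, as for any model with finitely many machines of each size, the testing dimension is at most $1$ once $n$ is large: some two words are treated alike by all the machines. We show that when transitions carry probabilities or weights, the testing dimension stays quadratic for all lengths (Theorem~\ref{thm:testing}). Equal length is essential, as a set of $q+1$ unary words already defeats weighted automata with $q$ states (Proposition~\ref{prop:lower}). The VC dimension grows with $n$, and we find its order over the whole range (Theorem~\ref{thm:vc}).

The main step is Theorem~\ref{thm:main}, on fitting a weighted automaton to prescribed values. This is the partial realization problem. For one letter it goes back to Kalman \cite{Kal}, and $k$ values require $\Theta(k)$ states in general. For $k$ words of length $n$, the bounds $k$ and $O(\sqrt{kn})$ are elementary (Remark~\ref{rem:first}). We know of no earlier bound that is $o(k)$ and independent of $n$.

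Among related results in learning theory, Balle and Mohri \cite{BM} bound the Rademacher complexity of weighted automata under norm constraints. Khavari and Rabusseau \cite{KR} find the VC dimension of tensor trains, whose matrices vary with the position, up to a logarithmic factor. DasGupta and Sontag \cite{DS} found logarithmic growth in the input length for linear recurrences with real inputs.

\subsection{Dimension}

Logarithms have base $2$, and $[m]=\{0,\dots,m-1\}$.

\begin{definition}
A family $\mathcal H$ of languages \emph{shatters} a set $S$ if each subset of $S$ equals $L\cap S$ for some $L\in\mathcal H$. The \emph{VC dimension} $\dim_{\VC}(\mathcal H\cap B_n)$ is the largest $k$ for which some $k$-element subset of $B_n$ is shattered. The \emph{testing dimension} $\dim_{\TD}(\mathcal H\cap B_n)$ is the largest $k\le2^n$ for which all $k$-element subsets of $B_n$ are shattered.
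\end{definition}

\begin{theorem}[Sauer \cite{Sau}, Shelah \cite{She}]\label{thm:sauer}
A family of more than $\sum_{j\le k}\binom mj$ subsets of an $m$-element set shatters a set with more than $k$ elements.
\end{theorem}

\begin{theorem}[Warren \cite{War}]
For $m\ge N$ and $D\ge1$, a list of $m$ real polynomials of degree at most $D$ in $N$ variables takes at most $(4eDm/N)^N$ sign patterns in $\{+,-\}^m$.
\end{theorem}

Since $m/N\le2\cdot2^{m/(2N)}$, a list that takes all $2^m$ patterns satisfies
\begin{equation}\label{eq:warren}
m\le2N\log(8eD).
\end{equation}

\subsection{Automata}

The empty word is $\Lambda$, and $u\preceq w$ means that $u$ is a prefix of $w$. Given matrices $A_a$ indexed by letters, we put $A(w)=A_{w_1}\cdots A_{w_n}$ for $w=w_1\cdots w_n$.

\begin{definition}
A \emph{weighted automaton} with $q$ states over a field $F$ consists of a row vector $\alpha$, matrices $A_a\in F^{q\times q}$ and a column vector $\beta$. It computes $f(w)=\alpha A(w)\beta$. The binary languages $\{w\mid f(w)\ne0\}$ obtained in this way form the class $\WA_F(q)$.

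A \emph{probabilistic automaton} \cite{Rab} is a real weighted automaton in which $\alpha$ and the $A_a$ are stochastic and $\beta$ has entries in $\{0,1\}$. The binary languages $\{w\mid f(w)>\tau\}$, for $q$ states and any cutpoint $\tau$, form the class $\PFA(q)$. We write $\DFA(q)$ for the languages of binary deterministic automata with $q$ states.
\end{definition}

Restricting $\WA_{\mathbb R}(q)$ to nonnegative weights gives NFAs, with several initial states allowed. Taking $F=\mathbb F_2$ gives the same machines, accepting when the number of accepting paths is odd.

\begin{lemma}[Turakainen \cite{Tur}]\label{lem:tur}
If a real weighted automaton with $q$ states computes $f$, then $\{w\mid f(w)>0\}\in\PFA(q+2)$.
\end{lemma}
\begin{proof}
The case $\beta=0$ is trivial, so change basis to make $\beta$ the first unit vector. Border each $A_a$ to a matrix $A'_a$ of order $q+2$ whose first row and last column vanish and whose row and column sums are all zero. Add $1/(q+2)$ to every entry of $\eps A'_a$ and of $\eps(-\sum_i\alpha_i,\alpha,0)$. For small $\eps>0$ the results are stochastic. After $w$, the first of the original states has probability $1/(q+2)+\eps^{\abs w+1}f(w)$.
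\end{proof}

Conversely, for a probabilistic automaton, $f(w)-\tau=\alpha A(w)(\beta-\tau\mathbf 1)$. On a finite set of words we can raise $\tau$ slightly so that this never vanishes. Hence, if $\PFA(q)$ shatters $S$, real automata with $q$ states take all sign patterns in $\{+,-\}^S$.

\section{Main results}

We shall use automata with two blocks of states. The blocks are fixed in advance, and the data are stored mainly on the transitions from the first block to the second.

\begin{definition}\label{def:solvable}
Let $x(u)=\alpha P(u)$ be row vectors of dimension $p$, and let $y(v)=Q(v)\beta$ be column vectors of dimension $d$. The automaton with $p+d$ states given by
\[
(\alpha,\gamma),\qquad\begin{pmatrix}P_a&X_a\\0&Q_a\end{pmatrix},\qquad\begin{pmatrix}\chi\\\beta\end{pmatrix}
\]
computes
\begin{equation}\label{eq:linear}
f(w)=\gamma\,y(w)+x(w)\chi+\sum_{w=uav}x(u)X_a\,y(v).
\end{equation}
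A finite set $S$ of words is \emph{$(p,d)$-solvable} over $F$ if $\alpha,P_a,Q_a,\beta$ can be fixed so that the linear map $(\gamma,\chi,(X_a))\mapsto f|_S$ is onto $F^S$.
\end{definition}

In the next three lemmas the alphabet is $\{0,1\}$ and $K$ is an algebraically closed field.

\begin{lemma}\label{lem:vander}
For each $d\ge1$ and each finite set $V$ of words, there are $Q_0,Q_1\in\GL_d(K)$ and $\beta\ne0$ such that any $d$ or fewer of the vectors $y(v)$, $v\in V$, are linearly independent.
\end{lemma}
\begin{proof}
Put $\eta_\Lambda=1$ and $\eta_{av}=a+s\eta_v$. As a polynomial in $s$, $\eta_v$ is monic of degree $\abs v$, and its other coefficients spell $v$. So some $s\ne0$ makes the $\eta_v$, $v\in V$, distinct. Take $y(v)=(1,\eta_v,\dots,\eta_v^{d-1})^{\top}$. The substitution $\eta\mapsto a+s\eta$ acts on such vectors by an invertible matrix $Q_a$. Independence follows from the Vandermonde determinant.
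\end{proof}

Given $S$ and $d$, call a word \emph{heavy} if it is a prefix of more than $d$ words of $S$, and \emph{light} otherwise.

\begin{remark}\label{rem:first}
Let $S\subseteq B_n$ have $k$ elements. By Lemma~\ref{lem:vander}, $k$ states suffice to interpolate on $S$. Alternatively, let the first block follow the tree of heavy words deterministically. Each transition out of this tree is used by at most $d$ words of $S$, and the corresponding row of $X_a$ can fit their values. There are at most $nk/d$ heavy words, so a suitable $d$ gives $O(\sqrt{kn})$ states.
\end{remark}

The heavy tree has few leaves, but its branches can be far too long for the automaton to count its way along them. The next two lemmas replace counting by differences in rates of growth. The first reduces solvability to a condition at the branching points of $S$.

Let $S$ be a finite prefix-free set. For a proper prefix $u$ of a word of $S$, put
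\[
E_{u,a}=\{av\mid uav\in S\},\qquad Y_u=\spn y(E_{u,0})\cap\spn y(E_{u,1}).
\]

\begin{lemma}\label{lem:criterion}
Suppose that $Q_0,Q_1$ are invertible, that $\beta\ne0$, and that the map
\begin{equation}\label{eq:direct}
\bigoplus_uY_u\to K^p\otimes K^d,\qquad(z_u)\mapsto\sum_ux(u)\otimes z_u
\end{equation}
is injective. Then $S$ is $(p,d)$-solvable over $K$.
\end{lemma}
\begin{proof}
Replace $P_a$ by $tP_a$, and take $\chi=0$, $X_0=0$ and $X_1=XQ_1$. As $\gamma$ and $X$ vary, \eqref{eq:linear} runs through all linear functionals of
\[
\Phi_t(w)=\Bigl(y(w),\ \sum_{w=u1v}t^{\abs u}x(u)\otimes y(1v)\Bigr).
\]
It suffices to show that the $\Phi_t(w)$, $w\in S$, are independent over $K(t)$, for then they are independent at some $t\in K$.

Suppose $\sum_wc_w\Phi_t(w)=0$ with $c_w\in K[t]$. Define
\[
\psi_u=\sum_{v:\,uv\in S}c_{uv}\,y(v),\qquad\theta_u=Q_1\psi_{u1}.
\]
The assumed relation says that
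\begin{equation}\label{eq:relation}
\psi_\Lambda=0,\qquad\sum_ut^{\abs u}x(u)\otimes\theta_u=0.
\end{equation}
For $u\notin S$ we have
\begin{equation}\label{eq:children}
\psi_{u1}=Q_1^{-1}\theta_u,\qquad\psi_{u0}=Q_0^{-1}(\psi_u-\theta_u).
\end{equation}

We prove by induction on $m$ that $t^m$ divides $t^{\abs u}\theta_u$ for every proper prefix $u$. This is clear for $m=0$. Assume it for $m$. Starting from $\psi_\Lambda=0$ and applying \eqref{eq:children} one letter at a time, we find that $t^{m+1}$ divides $t^{\abs u}\psi_u$ for every prefix $u$ of a word of $S$.

Let $z_u$ be the coefficient of $t^m$ in $t^{\abs u}\theta_u$. It lies in $\spn y(E_{u,1})$ by the definition of $\theta_u$. Since $\theta_u=\psi_u-Q_0\psi_{u0}$, it is also the coefficient of $t^m$ in $-t^{\abs u}Q_0\psi_{u0}$, so it lies in $\spn y(E_{u,0})$. Thus $z_u\in Y_u$. By \eqref{eq:relation}, $\sum_ux(u)\otimes z_u=0$, and injectivity gives $z_u=0$ for all $u$. This completes the induction.

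Hence every $\theta_u$ vanishes, and by \eqref{eq:children} so does every $\psi_u$. As $S$ is prefix-free, $\psi_w=c_w\beta$ for $w\in S$. Therefore $c_w=0$.
\end{proof}

The second lemma shows that, in a limit, a single state can stand for an entire unbranched stretch of a tree.

\begin{definition}
A \emph{tree} is a finite prefix-closed set $T$ of binary words. A \emph{segment} of $T$ is a nonempty set $\{u\mid\sigma\preceq u\preceq\pi\}\subseteq T$ in which every word other than $\pi$ has just one child in $T$.

Let $\X_g(T)\subseteq(K^g)^T$ be the Zariski closure of the set of maps
\[
u\mapsto\kappa_u\,\alpha P(u),\qquad\alpha\in K^g,\quad P_0,P_1\in\GL_g(K),\quad\kappa_u\in K\setminus\{0\}.
\]
\end{definition}

The set $\X_g(T)$ is invariant under $\GL_g(K)$ and under rescaling any one of the vectors. If it contains a polynomial curve for all nonzero values of the parameter, it also contains the point with parameter $0$.

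\begin{lemma}\label{lem:segments}
Let $T$ be partitioned into $g$ segments. The map that sends every word of the $i$th segment to the $i$th unit vector belongs to $\X_g(T)$.
\end{lemma}
\begin{proof}
We use induction on $g$. For $g=1$, take $\alpha=P_0=P_1=1$.

Let $g\ge2$, and let the segment containing $\Lambda$ end at $\pi$. The rest of $T$ is $\pi0T_0\cup\pi1T_1$. Here $T_a$ is a tree partitioned into $g_a$ segments, with $g_a=0$ if $T_a$ is empty, and $g_0+g_1=g-1$. It is enough to show that whenever $x_a\in\X_{g_a}(T_a)$ for $a=0,1$, the map
\begin{equation}\label{eq:glue}
u\mapsto(1,0,0)\ \ (u\preceq\pi),\qquad\pi0u\mapsto(0,x_0(u),0),\qquad\pi1u\mapsto(0,0,x_1(u))
\end{equation}
belongs to $\X_g(T)$. By taking closures and rescaling, we may assume that $x_a(u)=\alpha_aP^{(a)}(u)$ with invertible matrices $P^{(a)}_c$.

Put $R_c=P^{(0)}_c\oplus P^{(1)}_c$ for $c=0,1$, and let
\[
b_0=(\alpha_0,0),\qquad b_1=(0,\alpha_1),\qquad b=b_0R_0^{-1},\qquad\delta=b_1-bR_1.
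\]
For $\lambda\ne0$, define
\[
P_c=\begin{pmatrix}\lambda&c\delta\\0&R_c\end{pmatrix},\qquad\alpha=(1,b)P(\pi)^{-1},\qquad x(u)=\alpha P(u).
\]
Then $x(\pi a)=(\lambda,b_a)$. So $x(\pi au)$ is polynomial in $\lambda$, with value $(0,b_aR(u))$ at $\lambda=0$, as \eqref{eq:glue} requires.

If $\pi=uv$, then $x(u)=(1,b)P(v)^{-1}$. Since
\[
\lambda P_c^{-1}=\begin{pmatrix}1&-c\delta R_c^{-1}\\0&\lambda R_c^{-1}\end{pmatrix},
\]
the rescaled vector $\lambda^{\abs v}x(u)$ is polynomial in $\lambda$ and has first coordinate $1$.

Setting $\lambda=0$, we obtain a point of $\X_g(T)$ that agrees with \eqref{eq:glue} off the first segment and has values of the form $(1,h_u)$ on it. Apply $\diag(1,\eps,\dots,\eps)$, and rescale the vectors off the first segment by $\eps^{-1}$. The only effect is to replace each $h_u$ by $\eps h_u$. Setting $\eps=0$ gives \eqref{eq:glue}.
\end{proof}

We can now prove the interpolation theorem. The length $n$ enters only through the size of the field, so it plays no part over an infinite field.

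\begin{theorem}\label{thm:main}
Let $S$ be a set of $k\ge1$ words over a finite alphabet. Suppose they have $\ell$ different lengths, all at most $n$, and let $F$ be a field with more than $k(n+1)$ elements. Then every function $S\to F$ is computed on $S$ by a weighted automaton over $F$ with at most $4\sqrt{k\ell}$ states.
\end{theorem}
\begin{proof}
Let $d=\lceil2\sqrt{k\ell}\rceil$. We show that $S$ is $(p,d)$-solvable for some $p$ with $p+d\le4\sqrt{k\ell}$.

\emph{Two reductions.} The coefficients of the linear map \eqref{eq:linear} are integer polynomials of degree at most $n+1$ in the entries of $\alpha,P_a,Q_a,\beta$. If $S$ is solvable over the algebraic closure $K$ of $F$, then some $k\times k$ minor is a nonzero polynomial over $F$ of degree at most $k(n+1)$. Such a polynomial does not vanish at all points with coordinates in $F$. So we may work over $K$.

Next, append an endmarker to each word, and encode the letters and the endmarker by distinct binary blocks of a common length. This gives a prefix-free binary set with the same $k$ and $\ell$. If it is $(p,d)$-solvable, then so is $S$: assign to each letter the matrix of its block, and absorb the matrix of the endmarker into the final vector. The new $\alpha,P_a,Q_a,\beta$ depend only on the old ones. So we may assume that $S$ is binary and prefix-free.

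Apply Lemma~\ref{lem:vander} to the set of all suffixes of words of $S$. If $k\le d$, then $\gamma$ alone fits the values, and $p=0$ will do. Assume $k>d$, so that the tree $H$ of heavy words is nonempty. It contains no word of $S$. If $u$ is light, then $E_{u,0}$ and $E_{u,1}$ are disjoint and have at most $d$ elements together, so $Y_u=0$. Thus only $u\in H$ matter in \eqref{eq:direct}.

\emph{Partition of $H$.} Let $H$ have $r$ leaves. More than $rd$ words of $S$ extend a leaf, so $r\le k/d$. Each of the $2r-1$ nodes with zero or two children in $H$ is made a segment by itself. The other nodes form maximal chains. Each chain ends just above one of those $2r-1$ nodes, so there are at most $2r-1$ chains.

A node $u$ on a chain has one light child $ua$. Put $E_u=E_{u,a}$, and call $\abs{E_u}\le d$ the weight of $u$. This weight counts the words of $S$ whose longest heavy prefix is $u$, so the total weight is at most $k-rd$. Cut each chain greedily into segments of weight at most $d$. Two consecutive segments together weigh more than $d$, so a chain of weight $W$ gives at most $1+2W/d$ segments. The total number of segments is therefore
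\begin{equation}\label{eq:count}
g\le2(2r-1)+\frac{2(k-rd)}d\le\frac{4k}d-2.
\end{equation}

\emph{Construction of the first block.} Let $e(u)\in K^g$ be the unit vector of the segment containing $u$. Choose $\zeta\in K$ so that different lengths $\abs u$, $u\in H$, give different values $\zeta^{\abs u}$. Put
\[
\omega(u)=(1,\zeta^{\abs u},\dots,\zeta^{(\ell-1)\abs u}).
\]
We claim that \eqref{eq:direct} is injective when $x(u)$ is replaced by $e(u)\otimes\omega(u)$.

Different segments use different coordinates, so we may check one segment at a time. For a single node there is nothing to prove. On a segment cut from a chain we have $Y_u\subseteq\spn y(E_u)$, so a relation can be written as
\[
\sum_u\ \sum_{v\in E_u}c_{u,v}\ \omega(u)\otimes y(v)=0.
\]
At most $d$ distinct words $v$ occur here, so their vectors $y(v)$ are independent. Hence $\sum_uc_{u,v}\,\omega(u)=0$ for each $v$, where $u$ ranges over the nodes of the segment with $v\in E_u$. These nodes have distinct lengths and satisfy $uv\in S$. So there are at most $\ell$ of them, and their vectors $\omega(u)$ are independent. Thus all $c_{u,v}$ vanish, and the claim holds.

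Injectivity is a Zariski-open condition on $e$, and $e\in\X_g(H)$ by Lemma~\ref{lem:segments}. So it also holds with $e(u)$ replaced by some $\kappa_u\alpha P(u)$, and the nonzero scalars $\kappa_u$ can be dropped. The vectors $\alpha P(u)\otimes\omega(u)$ are produced by the matrices $P_a\otimes\diag(1,\zeta,\dots,\zeta^{\ell-1})$. By Lemma~\ref{lem:criterion}, $S$ is $(g\ell,d)$-solvable. Finally, \eqref{eq:count} gives
\[
g\ell+d\le\frac{4k\ell}d-2\ell+d\le4\sqrt{k\ell}.\qedhere
\]
\end{proof}

\begin{remark}
The limits serve only to show that a minor is not identically zero. Pad the first block to $p=\lfloor4\sqrt{k\ell}\rfloor-d$ states. Then one choice of $\alpha,P_a,Q_a,\beta$ with algebraically independent real entries works for \emph{all} sets $S$ with the given alphabet, $k$ and $\ell$. For a particular $S$, random integers from $[2k(n+1)]$ work with probability at least $1/2$, and the automaton is then found by solving a linear system.
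\end{remark}

Theorem~\ref{thm:main} is optimal up to a constant factor in two senses.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Let $F$ be infinite, and let $S$ be any set of $k\ge(q+1)^2$ binary words. Then the functions computed on $S$ with $q$ states lie in a proper algebraic subset of $F^S$.
\item For all $m,\ell\ge1$, some function on $k=m^2\ell$ binary words with $\ell$ different lengths requires at least $m\ell=\sqrt{k\ell}$ states, over any field.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Restrict the automaton to the span of the vectors $\alpha A(u)$. If this span has dimension $q'\ge1$, it has a basis consisting of such vectors, with $u$ ranging over a prefix-closed set. In this basis, $\alpha$ and $q'-1$ of the $2q'$ rows of $A_0,A_1$ are unit vectors. So the computable functions lie in finitely many polynomial families, each with at most $q^2+2q<k$ parameters.

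(2) Take distinct words $u_i$, $i\in[m]$, of a common length. On the words $u_i0^ju_{i'}$ with $j\in[\ell]$, let $f=1$ if $i=i'$ and $j=\ell-1$, and let $f=0$ otherwise. For any extension of $f$, consider the matrix whose entry in row $(i,j)$ and column $(i',j')$ is $f(u_i0^j\,0^{\ell-1-j'}u_{i'})$. It is triangular with nonzero diagonal, so it has rank $m\ell$. This rank is at most the number of states. The argument uses only which values are zero.
\end{proof}

\begin{theorem}\label{thm:testing}
For all $n\ge0$ and $q\ge2$, and every infinite field $F$,
\begin{gather*}
\min(2^n,\lfloor q^2/16\rfloor)\le\dim_{\TD}(\WA_F(q)\cap B_n)\le\min(2^n,2q^2),\\
\min(2^n,\lfloor(q-2)^2/16\rfloor)\le\dim_{\TD}(\PFA(q)\cap B_n)\le\min(2^n,1000q^2).
\end{gather*}
\end{theorem}
\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:main} with $\ell=1$. Use the values $0,1$ for the first bound, and the values $\pm1$ and Lemma~\ref{lem:tur} for the second.

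For the upper bounds, let $M=2^{\lfloor n/2\rfloor}$, so that $2^n\le2M^2$. Choose distinct $u_i\in B_{\lfloor n/2\rfloor}$ and distinct $v_j\in B_{\lceil n/2\rceil}$ for $i,j\in[M]$.

If $M\le q$, the first bound is trivial. Otherwise consider the words $u_iv_j$ with $i\le j\le q$. If $f$ is nonzero on exactly those with $i=j$, then the matrix $(f(u_iv_j))_{i,j\le q}$ has rank $q+1$. So this set is not shattered, and the testing dimension is at most $\binom{q+2}2-1\le2q^2$.

If $M<22q$, the second bound is trivial. Otherwise we use the counting argument of \cite{AFR}. With $N=22q$, the $N^2$ values $f(u_iv_j)$, $i,j\in[N]$, are quadratic polynomials in the $2Nq$ coordinates of the vectors $\alpha A(u_i)$ and $A(v_j)\beta$. Since $N^2>4Nq\log(16e)$, these $484q^2$ words are not shattered, by \eqref{eq:warren}.
\end{proof}

\begin{remark}
There is also a finite-state consequence. Any $k$ words of $B_n$ are shattered by NFAs with parity acceptance and at most $4\sqrt k\,\lceil\log(k(n+1)+1)\rceil$ states. To see this, apply Theorem~\ref{thm:main} over the least field $\mathbb F_{2^s}$ with $2^s>k(n+1)$. Regard the state space as a vector space over $\mathbb F_2$, and compose the output with an $\mathbb F_2$-linear functional that sends $1$ to $1$.
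\end{remark}

We turn to $S=B_n$, the case considered in \cite{GH,KH}. Here the constant $4$ can be replaced by the optimal one for generic data. As in \cite{KH}, the same states will be visited at different times. We choose the times according to the binary expansion of a desired load $L$.

\begin{lemma}\label{lem:packing}
Let $m\to\infty$, let $h=\lfloor m/4\rfloor$, and let $1\le L\le\lceil2^{m/2}\rceil$. Write $L=\sum_{j\in J}2^j$ in binary, and put $V=\bigcup_{j\in J}B_j$, so that $\abs V=L$. There is a partial deterministic automaton with the following properties.
\begin{enumerate}
\item It consists of complete binary trees with $2^h-1$ states each, having $(1+o(1))2^m/L$ states in all, and of $o(2^m/L)$ further states. Its undefined transitions, called \emph{exits}, are the $2^h$ transitions out of the leaves of each tree.
\item Every $w\in B_m$ takes an exit, and the suffix $v$ that remains afterwards lies in $V$. The exit and $v$ determine $w$.
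\item Fewer than $L2^h$ pairs consisting of an exit and a word of $V$ are unused.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $G=\lceil2^{m-h}/L\rceil$ trees, and give the pair $(i,j)\in[G]\times J$ the size $2^j$. Select pairs in order of decreasing size until the sizes add up to at least $2^{m-h}$. The next size always divides both the current sum and $2^{m-h}$, so the final sum is exactly $2^{m-h}$. By Kraft's equality, there is a complete prefix code with a word $u_{i,j}$ of length $m-h-j$ for each selected pair. Its code tree has fewer than $G\abs J$ internal nodes. These are the further states, and we identify the leaf $u_{i,j}$ with the root of the $i$th tree.

Property (1) holds because $G\to\infty$ and $\abs J=o(2^h)$. Each $w\in B_m$ is uniquely $u_{i,j}u'v$ with $\abs{u'}=h$ and $\abs v=j$. The exit determines $i$ and $u'$, and $v$ determines $j$. This gives (2). The number of unused pairs is $G2^hL-2^m<L2^h$, which gives (3).
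\end{proof}

\begin{theorem}\label{thm:cube}
The least number of states that suffices for all functions in some nonempty Zariski-open subset of $\mathbb C^{B_n}$ is $(1+o(1))2^{n/2}$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(1). For the upper bound, put $s=\lfloor n/8\rfloor$, $m=n-4s$ and $L=\lceil2^{m/2}\rceil$.

In Definition~\ref{def:solvable}, let the first block be the automaton of Lemma~\ref{lem:packing}, and let the second make $y(V)$ independent. Let $X_a$ vanish outside the rows of the exits labeled $a$. For $w\in B_m$, the sum in \eqref{eq:linear} is then the row of its exit times $y(v)$, so these sums can be prescribed freely. Pad both blocks to a common size $d=(1+o(1))2^{m/2}$. The map
\begin{equation}\label{eq:onto}
(X_0,X_1)\mapsto\Bigl(\sum_{w=uav}\alpha P(u)X_aQ(v)\beta\Bigr)_{w\in B_m}
\end{equation}
is onto for this choice of $\alpha,P,Q,\beta$, and therefore for a generic choice.

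Now take $d$-state automata $C_i$ for $i\in B_{2s}$, and $C'_i,C''_i$ for $i\in B_s$. Choose them generically, so that \eqref{eq:onto} is onto whenever $\alpha,P$ come from one of them and $Q,\beta$ from another. Form their direct sum.

Write a word of $B_n$ as $iwj$, where $w\in B_m$, $i=i_1i_2$, $j=j_1j_2$ and $i_1,i_2,j_1,j_2\in B_s$. Add a tree that reads $i$ and then enters $C_i$ and $C'_{i_1}$ with their initial vectors. Add a reversed tree that is entered from $C_j$ and $C''_{j_2}$ with their final vectors, reads $j$, and ends in the only final state. The number of states is
\[
(4^s+2\cdot2^s)d+O(4^s)=(1+o(1))2^{n/2}.
\]

The transitions between different summands are zero at present. Differentiate the values on $B_n$ with respect to them. For $i\ne j$, the transitions from $C_i$ to $C_j$ give, by \eqref{eq:onto}, all functions supported on $iB_mj$. The transitions from $C'_{i_1}$ to $C''_{i_2}$ give functions that are arbitrary on $iB_mi$, where $i=i_1i_2$, and vanish on $jB_mj$ for all $j\ne i$. Together these span $\mathbb C^{B_n}$. A polynomial map whose differential is onto at some point has an image containing a nonempty Zariski-open set.
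\end{proof}

\section{Increasing the word length}

By Theorem~\ref{thm:testing}, the testing dimension of $\PFA(q)$ reaches its final order at $n=2\log q$. The VC dimension keeps growing from there, at a rate governed by the surplus $n-2\log q$.

\begin{theorem}\label{thm:vc}
For all sufficiently large $q$ and all $n\ge0$, with absolute implied constants,
\[
\dim_{\VC}(\PFA(q)\cap B_n)=
\begin{cases}
\Theta(2^n)&\text{if }n\le2\log q,\\
\Theta\bigl(q^2\log(2+n-2\log q)\bigr)&\text{if }n\ge2\log q.
\end{cases}
\]
\end{theorem}

For the lower bound we store a table in the transitions and let each word consult it several times. The surplus may be too small to name even one more entry of the table. We therefore single out a path by means of quadratic exponents, an idea from Strassen's degeneration of matrix multiplication \cite{Str}.

\begin{proof}
Put $\rho=n-2\log q$.

\emph{Upper bound.} Assume $\rho\ge0$, since the other case is trivial, and let $h=\lfloor\log q\rfloor$. Treat as variables the entries of $A_0,A_1$ and of the vectors $\alpha A(u)$ and $A(u)\beta$ for $u\in B_h$. There are at most $4q^2$ variables, and each value on $B_n$ is a polynomial of degree $n-2h+2\le\rho+4$ in them. By \eqref{eq:warren}, the dimension is at most $8q^2\log(8e(\rho+4))$.

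\emph{Lower bound.} For $\rho<52$ it follows from Theorem~\ref{thm:testing}. Otherwise, let $r\ge2$ and $N$ be the largest powers of $2$ with $13r^2\le\rho$ and $42N+2\le q$. By Lemma~\ref{lem:tur}, it suffices to find $\Omega(N^2\log r)$ words of $B_n$ on which real automata with $42N$ states take all sign patterns.

\emph{Construction of the automaton.} Let $a=\max(N/r,1)$ and $\eps>0$. Fix a table $Z\colon[2N]\times\{1,\dots,N\}\to[r]$. Give each \emph{position} $p\in[2N]$ three coordinates. Write $\langle p,\xi\rangle$ for the vector that is $(1,\xi,\xi^2)$ in these coordinates and zero elsewhere, and let $\langle p,\xi\rangle=0$ for $p\notin[2N]$. The following rules define linear maps, because their right sides have degree at most $2$ in $\xi$:
\begin{align*}
\mathsf{read}&\colon\langle p,\xi\rangle\mapsto\sum_{s=1}^N\eps^{s^2}\langle p+s,Z(p,s)\rangle,&
\mathsf{dec}&\colon\langle p,\xi\rangle\mapsto\langle p,\xi-1\rangle,\\
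\mathsf{test}&\colon\langle p,\xi\rangle\mapsto(2\xi^2-1)\langle p,0\rangle,&
\mathsf{back}&\colon\langle p,\xi\rangle\mapsto\langle p-a,\xi\rangle.
\end{align*}
Encode an idle instruction by $0$. Encode these four instructions and a stop instruction by $10,110,\dots,1^50$.

An input consists of a position $i$ written with $\log(2N)$ bits, a list of instructions ending with stop, and a position $i'$ written in the same way. The automaton reads $i$ by a tree and applies the instructions to $\langle i,0\rangle$. It then uses a reversed tree to output the first coordinate at position $i'$. The two trees need fewer than $6N$ states. Decoding the instructions needs six copies of the $6N$ coordinates. So $42N$ states suffice.

\emph{The words.} Given $s\in\{1,\dots,N\}$, write $s=ja+\delta$ with $0\le j<r$. We take $1\le\delta\le a$ if $r\le N$, and $\delta=0$ if $r>N$. Let $i\ge0$ satisfy $i+(r-1)\delta<N$, and put $i'=i+r\delta$. The instructions come in $r$ rounds. Round $t\in[r]$ is either
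\[
\mathsf{read}\ \mathsf{back}^j\qquad\text{or}\qquad\mathsf{read}\ \mathsf{dec}^{o_t}\,\mathsf{test}\ \mathsf{back}^j\quad(o_t\in[r]).
\]
In the second case we say that the round tests $o_t$. The instructions take at most $6(2r^2+1)\le13r^2+2$ letters, and the two positions take at most $2\log q-2$. So idle instructions can bring the length to exactly $n$.

Expand the output as a sum over the steps $s_0,\dots,s_{r-1}$ made by $\mathsf{read}$. A term ending at $i'$ has $\sum_ts_t=rs$, and it is $\eps^{\sum_ts_t^2}$ times an integer that does not depend on $\eps$. The exponent is uniquely minimized when all $s_t$ equal $s$. That path stays within $[2N]$, and its coefficient is the product of the nonzero numbers $2(Z(i+t\delta,s)-o_t)^2-1$ over the rounds that test. Hence, for small $\eps$,
\begin{equation}\label{eq:sign}
\text{the output has the sign }(-1)^{\#\{t\,\mid\,\text{round $t$ tests }Z(i+t\delta,s)\}}.
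\end{equation}
There are finitely many tables and words, so one $\eps$ serves for all of them.

\emph{Case 1: $r>N$.} For each $i\in[N]$, each $s$, and each $b\in[\log r]$, let round $t$ test $t$ if bit $b$ of $t$ is $1$, and test nothing otherwise. By \eqref{eq:sign}, the sign reports bit $b$ of $Z(i,s)$. So these $N^2\log r$ words receive all sign patterns.

\emph{Case 2: $r\le N$.} For each $s$ we have $r\delta\le N$, so disjoint intervals of length $r\delta$ cover at least half of $[N]$. Each interval splits into $\delta$ progressions $\{i+t\delta\mid t\in[r]\}$. Over all $s$, this gives at least $N^2/(2r)$ disjoint groups of $r$ table entries.

In one group, let $\sigma\colon t\mapsto Z(i+t\delta,s)$ be a permutation of $[r]$. For $o\in[r]$ and $b\in[\log r]$, let round $t$ test $o$ if bit $b$ of $t$ is $1$, and test nothing otherwise. By \eqref{eq:sign}, the sign reports bit $b$ of $\sigma^{-1}(o)$. So these $m=r\log r$ words receive $r!\ge r^{r/2}=2^{m/2}$ sign patterns. Since $\sum_{k\le m/10}\binom mk\le2^{0.47m}$, Theorem~\ref{thm:sauer} gives more than $m/10$ of them that receive all patterns.

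The groups can be filled independently. Together they give at least $(N^2\log r)/20$ words that receive all sign patterns.
\end{proof}

\begin{remark}
Consider one-way quantum automata with $q$ basis states, one quantum channel for each letter, and a cutpoint. They are real weighted automata with $q^2$ states. Conversely, take a real automaton with $q^2-1$ states and $\beta\ne0$. Identify its state space with the traceless Hermitian matrices $W$ so that $\beta$ becomes $W\mapsto W_{11}$. For small $\eps>0$, the maps $I/q+W\mapsto I/q+\eps A_a(W)$ are channels, because the completely depolarizing channel has a positive definite Choi matrix. Starting from $I/q+\eps\alpha$, the first basis state has probability $1/q+\eps^{\abs w+1}f(w)$.

So the orders in Theorems~\ref{thm:testing} and~\ref{thm:vc} hold for quantum automata with $q^2$ in place of $q$. In particular their testing dimension is $\Theta(\min(2^n,q^4))$. The quadratic cost of simulating quantum automata by probabilistic ones is studied by Chen and Wu \cite{CW}.
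\end{remark}

For deterministic automata we can give the leading constant at every length. We combine Lemma~\ref{lem:packing} with Lupanov's device of tabulating all small subfunctions \cite{Lup}.

\begin{theorem}\label{thm:dfa}
As $q\to\infty$, uniformly in $n$,
\[
\dim_{\VC}(\DFA(q)\cap B_n)=(1+o(1))\min(2^n,q\log q).
\]
\end{theorem}
\begin{proof}
The upper bound follows from \cite{IT}. Let $m=\min(n,\lceil\log(q\log q)\rceil)$. If $2^{m+1}\le q$, then $m=n$, and a complete tree shatters $B_n$. Otherwise $m\sim\log q$. Apply Lemma~\ref{lem:packing} with $L=m-\lceil3\log m\rceil$.

For each subset of $V$, add an acceptor for that subset with fewer than $2L$ states, and add one common rejecting sink. This costs at most $2L2^L+1=o(q)$ states. By directing the exits to suitable acceptors, we can accept any subset of $B_m$.

Only $o(q)$ states lie outside the trees of Lemma~\ref{lem:packing}(1), and each of those trees has $o(q)$ states. Keep as many of them as a total of $q-1$ states allows, and replace the others by the sink. If all are kept, then $B_m$ is shattered, and $2^m\ge\min(2^n,q\log q)$. If not, at least $(1-o(1))q$ exits remain. The words that use them are shattered, and by Lemma~\ref{lem:packing}(3) there are at least $(1-o(1))qL-L2^h=(1-o(1))q\log q$ such words.

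If $n>m$, prefix every word with $0^{n-m-1}1$. One more state suffices to read this prefix.
\end{proof}

The proof shows that every subset of $B_n$ is cut out by a deterministic automaton with $(1+o(1))2^n/n$ states, and the upper bound shows that this is optimal. If the automaton must also reject all words of other lengths, the formula of Champarnaud and Pin \cite{CP} gives instead a leading factor that oscillates between $1$ and $2$.

In \cite{KH} it is conjectured that the VC dimension of NFAs on $B_n$ is nondecreasing in $n$. We have not settled that conjecture. Theorem~\ref{thm:dfa} gives its deterministic analogue up to a factor $1+o(1)$, and Theorem~\ref{thm:vc} gives its probabilistic analogue up to a constant factor.

The best constant in Theorem~\ref{thm:main} also remains open. Theorem~\ref{thm:cube} suggests the following answer for generic data.

\begin{conjecture}
On any set of $q^2$ words of a common length, a generic complex function is computed by a weighted automaton with $q$ states.
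\end{conjecture}

\end{document}
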